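# THE VALUE OF SEQUENTIAL SURVEYS IN CONCAVE STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

The expected value of perfect information limits what a planner should pay for a market survey, but it does not say which survey to buy. We treat that question for two-stage programs whose profit is jointly concave in the plan and the demands. The demands are normal and arbitrarily correlated, and the reports are linear with normal errors, their precision being bought at proportional cost. By solving $k$ concave programs, we construct a survey in $k$ waves, each costing at most $B$. If the deviations of demand from its mean are multiplied by $k/(k+1)$, its expected operating profit is at least that of every sequential survey of total cost $B$ in the original problem. Without this reduction, it falls short by at most $1/(k+2)$ of the Avriel–Williams bound for doubled deviations. The factor $k/(k+1)$ is best possible for $k$ waves, even with any fixed multiple of the budget. For methods limited to subexponentially many function and subgradient evaluations, the exchange between budget and shortfall is best possible up to a constant. A version with a larger budget holds for independent nonnormal demands that can be learned exactly at stated prices.

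---

A PLANNER WHO must choose a plan $x$ before the demand vector $z$ is known can often buy some information about $z$ first. Let $\varphi(x,z)$ be the profit, let $\mu=Ez$, and denote the recourse, wait-and-see, and expected-value profits by

$$RP=\max_x E\varphi(x,z),\qquad WS=E\max_x\varphi(x,z),\qquad EV=\max_x\varphi(x,\mu).$$

No information is worth more than $WS-RP$. AVRIEL AND WILLIAMS,[2] building on MADANSKY,[13] bounded this quantity for concave problems by

$$WS-RP\leqq EV-RP, \tag{1}$$

and gave explicit estimates for linear and quadratic recourse. Sharper bounds were found by HUANG, VERTINSKY, AND ZIEMBA.[10]

An actual survey is imperfect. The planner must divide a budget among many possible questions, and the answers to early questions may determine which later ones are worth asking. The best sequential survey is thus the solution of a dynamic program whose state is a distribution on $R^n$ and whose terminal reward is itself a stochastic program. We show that the concavity behind (1) allows this dynamic program to be replaced by a few concave programs, at a price that does not depend on the size of the problem.

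Throughout, $x$ ranges over a nonempty compact convex set $X$. The function $\varphi$ is continuous and *jointly concave* on $X\times R^n$, and $|\varphi|$ is bounded by a polynomial in $|z|$. Except in Theorem 6, $z$ is normal with positive definite covariance $\Sigma$. A prime denotes transposition.

The information on sale is described by a *menu* $\mathcal K$, a compact convex set of positive semidefinite matrices containing $0$. In one *wave*, the planner pays an amount $b\geqq0$, selects $J\in b\mathcal K$, and receives the report $J^{1/2}z+e$, where $e$ is a new independent standard normal vector. For instance, if $u$ dollars spent on question $j$ measure $h_j'z$ with error variance $1/u$, then $\mathcal K$ is the convex hull of $0$ and the matrices $h_jh_j'$.

A *survey* is a finite sequence of waves, each chosen in the light of the earlier reports, after which $x$ is chosen. Its *record* consists of the reports and any random numbers used. Let $V_k(B)$ be the supremum of the expected profit over surveys with $k$ waves whose total cost never exceeds $B$, and let

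$$V(B)=\sup_k V_k(B).$$

The cost of the survey is not deducted from these profits. Finally, a superscript $(\theta)$ means that $\varphi(x,z)$ is replaced by $\varphi[x,\mu+\theta(z-\mu)]$, the reports being unchanged. Thus $EV-RP^{(2)}$ is the bound (1) for doubled deviations.

Our main result (Theorem 2) is an explicit survey that establishes

$$V_k^{(k/(k+1))}(kB)\geqq V(B), \tag{2}$$

$$V(B)-V_k(kB)\leqq \frac{V(B)-RP^{(2)}}{k+2}\leqq\frac{EV-RP^{(2)}}{k+2}. \tag{3}$$

The constant in (2) and that in the first inequality of (3) are best possible, even for linear programs and even if $kB$ is replaced by any fixed multiple of $B$ (Theorem 3). These results compare a budget $kB$ with a budget $B$, and the error in (3) is additive. Theorem 5 shows that neither feature can be removed by a method that evaluates the profit function only subexponentially often. We do not claim that the multiple $k$ is exactly the least possible.

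The valuation of sample information goes back to RAIFFA AND SCHLAIFER.[16] Its optimization is difficult because the value is in general neither concave in the sample sizes[6] nor submodular in the set of observations.[11] GUHA AND MUNAGALA[8] obtain constant-factor guarantees for experiments on independent alternatives. RYZHOV AND POWELL[17] give an asymptotically optimal look-ahead rule for linear programs with uncertain costs. For general two-stage programs, MA, KIM, LINDEROTH, LUEDTKE, AND MATTHEWS[12] select one wave of observations by branch and bound. GO, QIAN, AND YOON[7] search for designs by differentiating through a convex decision problem.

The procedure nearest to ours is that of CHE AND NAMKOONG,[4] who solve a static design problem anew after each batch and prove that this does no worse than a static design. We solve a different static problem, and compare the result with all sequential designs. The effect of limiting the number of waves was studied for stochastic covering by AGARWAL, ASSADI, AND KHANNA,[1] where the loss for fixed $k$ grows with the instance. We know of no earlier guarantee against the best sequential survey for general concave programs with correlated demands.

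## BOUNDS FOR THE EXPECTED VALUE OF A SURVEY

GIVEN THE RECORD of any survey, $z$ is normal with precision (inverse covariance) equal to $\Sigma^{-1}$ plus the sum of the matrices $J$ purchased. This follows from Bayes' rule by induction, since each $J$ is determined by the preceding record. We call the conditional mean of $z$ the *forecast*. With forecast $m$ and precision $P$, the expected profit of the plan $x$ is

$$F(x,m,P)=E\varphi(x,m+r),\qquad r\sim N(0,P^{-1}).$$

The function $F$ is continuous, so the maximizers used below exist and can be selected measurably.

For a quadratic loss, the following lemma reduces to the convexity of a classical design criterion.[3]

LEMMA 1. *$F$ is jointly concave in $(x,m,P)$ for positive definite $P$.*

*Proof.* Let $P(t)$, $0\leqq t\leqq1$, be a segment of positive definite matrices. Choose an invertible $C$ such that $C'P(0)C$ and $C'P(1)C$ are both diagonal. Then $C'P(t)C$ is diagonal, with positive entries $d_i(t)$ affine in $t$. Put $s_i(t)=d_i(t)^{-1/2}$. With $\xi$ standard normal, we have

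$$F[x,m,P(t)]=G[x,m,s(t)],\qquad G(x,m,s)=E\varphi[x,\,m+C\operatorname{diag}(s)\,\xi].$$

The function $G$ is jointly concave. It is even in each $s_i$, and hence nonincreasing in each $s_i\geqq0$. Since $s_i(t)\leqq(1-t)s_i(0)+ts_i(1)$, the concavity inequality for $F$ follows from that for $G$. ∎

The sensitivity of $F$ to the precision can be expressed through the marginal costs of demand.

LEMMA 2. *Let $x$ maximize $F(x,m,P)-a'x$ over $X$. Let $r\sim N(0,P^{-1})$ and $\pi=-\nabla_z\varphi(x,m+r)$. Then, for $\tilde x\in X$ and positive definite $P+\Delta$,*

$$F(\tilde x,m,P+\Delta)\leqq F(x,m,P)+a'(\tilde x-x)+\tfrac12E(\pi'P^{-1}\Delta r). \tag{4}$$

*Proof.* By concavity, $\pi$ exists almost surely and has polynomial growth in $r$. The function $F(x,m,\cdot)$ is smooth, being an integral against a normal density. The vector $r-\tfrac12tP^{-1}\Delta r$ has covariance $(P+t\Delta)^{-1}+O(t^2)$. Differentiating at $t=0$ shows that the last term of (4) is the derivative of $F(x,m,\cdot)$ at $P$ in the direction $\Delta$.

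By Lemma 1, the function $u(\cdot)=\max_{\tilde x}[F(\tilde x,m,\cdot)-a'\tilde x]$ is concave, so it has a supergradient at $P$. It lies above the smooth function $F(x,m,\cdot)-a'x$ and touches it at $P$. The supergradient must therefore be the gradient of that function, which gives (4). ∎

Fix $B$ and define the *design problem*

$$U(m,P)=\max\{F(x,m,P+J):\ x\in X,\ J\in B\mathcal K\}. \tag{5}$$

By Lemma 1 this is a concave program. It describes a fictitious survey that reduces the forecast error but never moves the forecast, so that the plan can be chosen together with the questions.

THEOREM 1. *Let $m$ and $P$ be the forecast and precision at the end of an arbitrary survey, of any cost. Then*

$$V(B)\leqq EU(m,P). \tag{6}$$

*In particular, if $x^*$ solves the recourse problem and $\pi=-\nabla_z\varphi(x^*,z)$, then*

$$V(B)-RP\leqq U(\mu,\Sigma^{-1})-RP\leqq\min\Big\{EV-RP,\ \tfrac12B\max_{K\in\mathcal K}E[\pi'\Sigma K(z-\mu)]\Big\}. \tag{7}$$

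*Proof.* Let $\mathcal H$ be the record of the given survey. After it, run any competing survey of cost at most $B$ on the same $z$, with new errors and without showing it $\mathcal H$. Let $\hat x$ be the competitor's plan and $\hat J$ the sum of the matrices it buys. Since $\mathcal K$ is convex and contains $0$, we have $\hat J\in B\mathcal K$.

The two surveys together form a survey. Given the combined record, $z$ is therefore normal with precision $P+\hat J$ and with a mean $\hat m$ satisfying $E(\hat m\mid\mathcal H)=m$. The competitor's expected profit is thus $EF(\hat x,\hat m,P+\hat J)$. By Lemma 1 and Jensen's inequality,

$$E[F(\hat x,\hat m,P+\hat J)\mid\mathcal H]\leqq F[E(\hat x\mid\mathcal H),\,m,\,P+E(\hat J\mid\mathcal H)]\leqq U(m,P).$$

This proves (6). The empty survey gives the first inequality of (7). The second follows from $F(x,\mu,P)\leqq\varphi(x,\mu)$ and from Lemma 2 with $a=0$. ∎

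Thus one concave program refines (1) into a bound for all sequential surveys with a given budget. The last term of (7) requires only a post-optimal analysis of the recourse problem.

We now turn the bound into a survey. Put $m_0=\mu$ and $P_0=\Sigma^{-1}$. For $l=1,\dots,k$:

1. Solve (5) at $(m_{l-1},P_{l-1})$, obtaining $(x_l,J_l)$.
2. Buy the wave $J_l$, put $P_l=P_{l-1}+J_l$, and compute the new forecast $m_l$.

After the last wave, choose the plan that is optimal for the conditional distribution of $z$. The total cost is at most $kB$. Let $S_k$ be the expected profit. Let $S_k^{(\theta)}$ be the expected profit in the scaled problem when the same waves are bought and the final plan is optimal for that problem.

THEOREM 2. *For every jointly concave $\varphi$ as above, every normal demand distribution, every menu, and every $k\geqq1$,*

$$S_k^{(k/(k+1))}\geqq\frac{kV(B)+WS}{k+1}\geqq V(B), \tag{8}$$

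$$V(B)-S_k\leqq\frac{V(B)-RP^{(2)}}{k+2}. \tag{9}$$

*Proof.* For $l=1,\dots,k$ define the fictitious demand

$$y_l=m_{l-1}+(z-m_l).$$

This is the true demand with the $l$th revision of the forecast removed. Given the record through wave $l$, the quantities $x_l$, $m_{l-1}$, and $P_l$ are fixed, and $z-m_l\sim N(0,P_l^{-1})$. Hence, by (6),

$$E\varphi(x_l,y_l)=EF(x_l,m_{l-1},P_l)=EU(m_{l-1},P_{l-1})\geqq V(B). \tag{10}$$

Put also $y_0=m_k$, and let $x_0$ maximize $\varphi(x,m_k)$. The function $\psi(z)=\max_x\varphi(x,z)$ is concave and $m_k$ is a conditional mean of $z$, so

$$E\varphi(x_0,y_0)=E\psi(m_k)\geqq E\psi(z)=WS. \tag{11}$$

The revisions of the forecast telescope, giving $y_0+y_1+\dots+y_k=\mu+kz$. The average of the $k+1$ fictitious demands is therefore

$$\bar y=\mu+\frac{k}{k+1}(z-\mu).$$

The plan $\bar x=(x_0+\dots+x_k)/(k+1)$ lies in $X$ and is known at the end of the survey. By joint concavity, (10), and (11),

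$$E\varphi(\bar x,\bar y)\geqq\frac{kV(B)+WS}{k+1}\geqq V(B).$$

The optimal plan does at least as well as $\bar x$, and (8) follows.

For (9), let $\tilde x$ attain $RP^{(2)}=\max_xE\varphi(x,2z-\mu)$, and observe that

$$z=\frac{(k+1)\bar y+(2z-\mu)}{k+2}.$$

By concavity, the plan $[(k+1)\bar x+\tilde x]/(k+2)$ has expected profit at least $[(k+1)V(B)+RP^{(2)}]/(k+2)$ against the true demand. This proves (9). ∎

Since $V(B)\leqq WS\leqq EV$, we have proved (2) and (3). When $k=1$ no extra money is needed: one wave, facing half the deviations, matches every sequential survey with the same budget.

The proof also tolerates inexact solutions. If each design problem, and the problem for the final plan, is solved to within $\varepsilon$ in conditional expectation, the guarantees weaken by at most $2\varepsilon$.

## APPLICATION TO PROGRAMS WITH RECOURSE

### Linear Programs with Fixed Recourse

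Let $X$ be a polytope and let

$$\varphi(x,z)=-c'x-\min\{q'y:\ Wy=Hz-Ax,\ y\geqq0\}, \tag{12}$$

where the minimum is finite for every right-hand side. Then $\varphi$ is jointly concave and has a Lipschitz constant $L$. Let the menu be the convex hull of $0,K_1,\dots,K_N$, and write $J=B\sum_ju_jK_j$, with $u\geqq0$ and $\sum_ju_j\leqq1$.

The design problem can be solved by the usual sampling methods. At a point $(x,u)$, put $R=(P+J)^{-1}$, draw $r\sim N(0,R)$, and solve the linear program in (12) at $z=m+r$. Its dual solution gives a supergradient $(a,-\pi)$ of $\varphi$. By Lemma 2, applied with the vector $Ea$, the vector with components

$$a,\qquad \tfrac12B\,\pi'RK_jr\quad(j=1,\dots,N)$$

is an unbiased estimate of a supergradient of the objective of (5). Since $R\preceq\Sigma$, its mean square is at most

$$M^2=L^2\big[1+NB^2\|\Sigma\|^2\max_j\|K_j\|^2\operatorname{tr}\Sigma\big].$$

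On a convex set of diameter $D$, the projected stochastic subgradient method with averaging has expected error at most $DM/\sqrt T$ after $T$ steps.[14] The final plan is found in the same way. The whole procedure therefore needs $(k+1)\lceil D^2M^2/\varepsilon^2\rceil$ deterministic linear programs and as many projections, where $D^2=(\operatorname{diam}X)^2+2$. This count is polynomial in the dimensions, the magnitudes of the data, and $1/\varepsilon$.

We next show that programs of the form (12) already force the constants of Theorem 2.

THEOREM 3. *Let $k\geqq1$, $\beta\geqq1$, and $\eta>0$. There is a program (12), with independent normal demands, a finitely generated menu, and a budget $B$, for which*

$$V(B)\geqq-k-\eta,\qquad RP^{(2)}\geqq-2(k+1)-\eta,$$

$$V_k^{(\theta)}(\beta B)\leqq-\theta(k+1)+\eta\qquad(0\leqq\theta\leqq1).$$

If $\theta>k/(k+1)$ and $\eta$ is small, it follows that $V_k^{(\theta)}(\beta B)<V(B)$. Taking $\theta=1$ and $\eta<\tfrac12$, we also obtain

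$$\frac{V(B)-V_k(\beta B)}{V(B)-RP^{(2)}}\geqq\frac{1-2\eta}{k+2}.$$

*Proof.* Put $h=k+1$ and fix $0<\varepsilon<1$. Limits are taken as an integer $t$ tends to infinity. For $l=1,\dots,h$ let

$$N_l=2^{t^l},\qquad \sigma_l^2=\frac1{2\ln N_l},\qquad M_l=\lceil N_l^{1-\varepsilon^2/2}\rceil,$$

and put $M_0=1$.

*The program.* Take a rooted tree of depth $h$ in which each node of depth $l-1$ has $N_l$ children. The number of nodes of depth $l$ is $T_l=N_1\cdots N_l=N_l^{1+o(1)}$. Each such node $v$ carries an independent demand $z_v\sim N(0,\sigma_l^2)$. Any centered normal variable $w$ of variance at most $\sigma_l^2$ satisfies

$$\Pr\{w>s\}\leqq N_l^{-s^2}\qquad(s\geqq0). \tag{13}$$

For a leaf $v$, let $Z_v$ be the sum of the demands on the path to $v$. A plan assigns $x_v\in[0,1]$ to each leaf, subject to $\sum_vx_v\leqq M_h$. Its cost is

$$-\varphi(x,z)=\max_v(Z_v-x_v)=\min\{y:\ y\geqq Z_v-x_v\text{ for all leaves }v\},$$

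which can be put in the form (12).

For scale factors up to 2, the absolute value of the cost is at most $1+2h\max_v|z_v|$. By (13), this variable has a second moment bounded independently of $t$. Events of probability $o(1)$ therefore contribute $o(1)$ to expected costs, uniformly over surveys and plans.

By (13), with probability $1-o(1)$ every demand is at most $1+\varepsilon$. The plan $x=0$ then gives

$$RP^{(2)}\geqq-2h(1+\varepsilon)-o(1). \tag{14}$$

*The menu.* For each node $u$ of depth $l<h$, let $K_u$ be the diagonal matrix with entry $tM_l/\sigma_{l+1}^2$ at each child of $u$ and zero elsewhere. These matrices and $0$ generate the menu. We take $B=h$.

Say that the *effort* at $u$ is $s$ if the precision purchased for each of its children is $s/\sigma_{l+1}^2$. Their conditional variance is then $\sigma_{l+1}^2/(1+s)$. One dollar buys a total effort of $tM_l$ at depth $l$.

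*A survey with $h$ waves.* Let $A_0$ consist of the root. In wave $l$, apply effort $t$ at every node of $A_{l-1}$. Let $A_l$ be the set of their children whose forecasts exceed $\varepsilon$, unless there are more than $M_l$ of them, in which case let $A_l$ be empty. Each wave costs at most one dollar. The plan is the indicator of $A_h$.

By (13), the expected number of forecasts exceeding $\varepsilon$ at depth $l$ is at most $T_lN_l^{-\varepsilon^2}=o(M_l)$. The limit $M_l$ is thus exceeded with probability $o(1)$. The probability that some surveyed demand of depth $l$ exceeds its forecast by more than $\varepsilon$ is at most $T_lN_l^{-t\varepsilon^2}=o(1)$.

Suppose that none of these exceptions occurs, and that every demand is at most $1+\varepsilon$. A leaf in $A_h$ has $Z_v-x_v\leqq h(1+\varepsilon)-1$. On the path to any other leaf, the first node outside the sets $A_l$ was surveyed and has demand at most $2\varepsilon$, so that $Z_v\leqq k(1+\varepsilon)+2\varepsilon$. Therefore

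$$V(B)\geqq-k-(k+2)\varepsilon-o(1). \tag{15}$$

*Surveys with $k$ waves.* Take any such survey of cost at most $\beta B$, with its random numbers drawn at the outset, and let $x$ be its plan. Put $\alpha=\varepsilon^2/16$ and $\tau=\alpha^2/2$.

Call a node of depth $l$, $1\leqq l\leqq k$, *marked* if its effort after wave $l$ exceeds $\tau$. Call a leaf marked if $x_v>\alpha$. The root is unmarked. For every $l=1,\dots,h$, the marked nodes of depth $l$ are determined by the record through wave $l-1$, and their number is at most

$$\beta BtM_l/\tau=N_l^{1-\varepsilon^2/2+o(1)}. \tag{16}$$

We claim that, with probability $1-o(1)$, no marked node with an unmarked parent has demand above $1-\alpha$.

Let $v$ have depth $l$, and let $m_v$ be its forecast after wave $l-1$. Each revision of this forecast is centered normal given the preceding record. The conditional variances of the revisions add up to $q_v=\sigma_l^2s/(1+s)$, where $s$ is the effort at the parent after wave $l-1$. Successive conditioning gives

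$$E\exp(\lambda m_v-\lambda^2q_v/2)=1$$

for every real $\lambda$. If the parent is unmarked, then $q_v\leqq\tau\sigma_l^2$. Markov's inequality with $\lambda=\alpha/(\tau\sigma_l^2)$ now yields

$$\Pr\{m_v>\alpha\text{ and the parent is unmarked}\}\leqq\exp[-\alpha^2/(2\tau\sigma_l^2)]=N_l^{-2}.$$

The sum of these probabilities over the $T_l$ nodes of depth $l$ is $o(1)$.

If instead $m_v\leqq\alpha$, then by (13) the probability that $z_v>1-\alpha$, given the record through wave $l-1$, is at most

$$N_l^{-(1-2\alpha)^2}\leqq N_l^{-1+\varepsilon^2/4}.$$

The marked nodes are determined by that record, and by (16) the sum over them is $o(1)$. This proves the claim, uniformly over surveys.

Now start at the root and move repeatedly to the child with the largest demand. The demand met at depth $l$ is the maximum of $N_l$ independent variables, each of which exceeds $1-\alpha$ with probability $N_l^{-(1-\alpha)^2-o(1)}$. With probability $1-o(1)$, then, all $h$ demands on this path exceed $1-\alpha$. By the claim and induction from the root, no node on the path is marked. Its leaf thus has $x_v\leqq\alpha$, and the cost at scale $\theta$ is at least $\theta h(1-\alpha)-\alpha$. Hence

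$$V_k^{(\theta)}(\beta B)\leqq-\theta h+(h+1)\alpha+o(1). \tag{17}$$

The theorem follows from (14), (15), and (17) on taking $\varepsilon$ small and then $t$ large. ∎

These programs are very large. Theorem 3 excludes better constants that hold for all programs, but not better bounds that depend on the size of the program.

### Programs with Linear or Quadratic Recourse

Consider now

$$\varphi(x,z)=-c(x)-g(z-Ax), \tag{18}$$

with $c$ convex and continuous, and with either of the recourse functions of reference 2:

$$g(w)=\sum_i\max(\gamma_iw_i,\delta_iw_i)\qquad\text{or}\qquad g(w)=q'w+w'Qw. \tag{19}$$

Here $\gamma_i\geqq\delta_i$ and $Q$ is positive semidefinite. The estimate obtained there for the value of perfect information, evaluated at the mean demand, equals $Eg(z-\mu)$ in both cases. For normal demands it is the first member of a sequence of bounds, in which no doubling of deviations appears.

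THEOREM 4. *For the model (18), (19) with normal demands, and every $k\geqq0$,*

$$V(B)-S_k\leqq\frac{Eg(z-\mu)}{k+1}. \tag{20}$$

*Proof.* Let $\Gamma(P)=Eg(r)\geqq0$ for $r\sim N(0,P^{-1})$. If $\tilde P\succeq P$, then

$$F(x,m,\tilde P)-F(x,m,P)\leqq\Gamma(P)-\Gamma(\tilde P). \tag{21}$$

In the quadratic case this is an equality, with $\Gamma(P)=\operatorname{tr}(QP^{-1})$. In the linear case, let $g_i$ be the $i$th term of $g$, and let $\xi$ be a standard normal variable with density $f$. The derivative of $Eg_i(w+\sigma\xi)$ with respect to $\sigma$ is $(\gamma_i-\delta_i)f(w/\sigma)$, which is greatest at $w=0$. Each marginal variance is no larger under $\tilde P$ than under $P$, so integration gives (21).

Continue the procedure for $k+1$ waves. By (10) and (21),

$$V(B)\leqq EF(x_l,m_{l-1},P_l)\leqq S_{l-1}+E[\Gamma(P_{l-1})-\Gamma(P_l)]$$

for $l=1,\dots,k+1$. We have $S_{l-1}\leqq S_k$, because later reports can be ignored. Adding these inequalities gives $(k+1)V(B)\leqq(k+1)S_k+\Gamma(P_0)$. ∎

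With quadratic recourse, the design problem minimizes $\operatorname{tr}[Q(P+J)^{-1}]$, so the survey does not depend on the production cost $c$. One might hope to improve the order of (20) by examining $c$, or by using more waves. The next theorem shows that this requires exponentially many evaluations in the worst case. The proof uses the familiar device of hiding a subspace from the evaluations, in the oracle setting of NEMIROVSKI AND YUDIN.[15]

THEOREM 5. *Let $a$ and $d$ be positive integers and $n=2ad$. Let $z\sim N(0,I_n)$, let $X$ be the ball of radius $\sqrt n$ about the origin, and let $\varphi(x,z)=-c(x)-|z-x|^2$. Let $\mathcal K$ consist of the positive semidefinite matrices of trace at most 1, and put $B=d$.*

*Consider a randomized method that learns about $c$ only from its values and subgradients at no more than $e^{d/7}/n$ points, the final plan being counted as one of them. Let it buy a survey of cost at most $\beta B$, in any number of waves. Then there is a convex $c$ for which*

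$$V_1(B)\geqq RP+(d-1)/4,$$

*while the expected profit of the method is at most $RP+\beta d/a+1$.*

*Proof.* Let $Y$ be a uniformly random $d$-dimensional subspace, with orthogonal projection $\Pi$. Define

$$c_0(x)=a|x|^2,\qquad c_Y(x)=\max_p\big\{2p'x-\max(|p|^2/a,\ |\Pi p|^2)\big\}.$$

The function $c_Y$ is convex, $0\leqq c_Y\leqq c_0$, and $c_Y(x)\leqq|x|^2$ for $x\in Y$. For both costs $RP=-n$. The excess of an expected profit over $RP$ is therefore the mean of the *gain*

$$\varphi(x,z)+|z|^2=2z'x-|x|^2-c(x),$$

which never exceeds $|z|^2$.

With cost $c_Y$, buy the single wave $J=\Pi$, at price $d$. The forecast $m$ has distribution $N(0,\Pi/2)$. The plan $x=\tfrac12(E|m|)\,m/|m|$ lies in $X\cap Y$ and has expected gain at least $\tfrac12(E|m|)^2$. The length of a standard normal vector has variance at most 1, so this is at least $(d-1)/4$.

Next, suppose that a point $x$ satisfies

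$$|\Pi x|^2\leqq|x|^2/a=(2d/n)|x|^2. \tag{22}$$

The choice $p=ax$ shows that $c_Y(x)=c_0(x)$. Since $c_Y\leqq c_0$, the only subgradient of $c_Y$ at $x$ is $\nabla c_0(x)$. For fixed $x$, the probability that (22) fails is at most $\exp[-d(1-\ln2)/2]\leqq e^{-d/7}$ (reference 5, Lemma 2.2).

Run the method with cost $c_0$, independently of $Y$, and let $\mathcal A$ be the event that all its points satisfy (22). On $\mathcal A$, the run with cost $c_Y$ is identical and has the same gain. Given $z$ and the whole run with $c_0$, the probability that $\mathcal A$ fails is at most $1/n$. Its failure thus contributes at most $E|z|^2/n=1$ to the expected gain under $c_Y$.

Let $m$ be the final forecast and $J$ the total purchase in the run with $c_0$. The event $\mathcal A$ is determined by $Y$ and the record, and given these the mean of $z$ is $m$. The contribution of $\mathcal A$ is therefore at most

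$$E\max_x[2m'x-(1+a)|x|^2]\leqq E|m|^2/a.$$

Finally,

$$E|m|^2=n-E\operatorname{tr}(I+J)^{-1}\leqq E\operatorname{tr}J\leqq\beta d.$$

The expected gain, averaged over $Y$, is thus at most $\beta d/a+1$, and the same bound holds for some particular $Y$. ∎

Take $\beta$ to be an integer, $a=8\beta$, and $d\geqq50$. The method then falls short of $V(B)$ by at least $d/10=n/(160\beta)$. With the same budget, (20) guarantees a shortfall of at most $n/(\beta+1)$. As $EV-RP^{(2)}=4n$ here, the dependence on the budget in both (3) and (20) is of the best possible order for such methods. By taking $a$ and $d$ large, we see also that none of them can guarantee a fixed positive fraction of $V(B)-RP$ with a fixed multiple of the budget.

### Demands That Are Not Normal

Reference 2 also mentions advance commitments from customers as a source of information. Such a purchase is exact and indivisible, and normality is not needed to treat it. Let

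$$z=\mu+\zeta_1+\dots+\zeta_N,$$

where the $\zeta_j$ are independent random vectors with mean zero and finite moments of all orders. The vector $\zeta_j$ can be learned at price $b_j>0$. Now $V(B)$ denotes the supremum of the expected profit when the vectors are bought one at a time, adaptively, at total price at most $B$.

Fix $0<\rho<1$. Suppose that the vectors with indices in $I$ are known, so that the forecast is $m=\mu+\sum_{j\in I}\zeta_j$. In place of (5), maximize the concave function

$$G(x,p)=E\varphi\Big[x,\ m+\sum_{j\notin I}(1-p_j)\zeta_j\Big] \tag{23}$$

subject to $x\in X$, $0\leqq p_j\leqq1$, and $\sum_{j\notin I}b_jp_j\leqq B$. Then buy, in one wave, all $\zeta_j$ with $p_j>1-\rho$. This wave costs at most $B/(1-\rho)$. Define $S_k$ and $S_k^{(\theta)}$ as before for $k$ such waves.

THEOREM 6. *Let $\varphi$ be jointly concave and the $\zeta_j$ independent, as above, and put $\Lambda=1+\rho+\dots+\rho^k$. Then*

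$$S_k^{(1-1/\Lambda)}\geqq V(B),\qquad V(B)-S_k\leqq\frac{V(B)-RP^{(2)}}{\Lambda+1}.$$

*Proof.* We first show that, at each wave, the maximum of (23) has expectation at least $V(B)$. We simulate a competitor on resampled data, as is common in the study of adaptivity gaps.[9]

Given our record $\mathcal H$, the vectors $\zeta_j$, $j\notin I$, retain their original joint distribution. Run the competitor on the true $\zeta_j$ for $j\in I$ and on independent copies $\tilde\zeta_j$ for $j\notin I$. These data have the same distribution as the true data. Let $T$ be the set it buys and $\hat x$ its plan. In evaluating its profit, replace $\tilde\zeta_j$ by $\zeta_j$ for $j\notin I\cup T$. This leaves the expected profit unchanged, since both families have the same distribution given $\mathcal H$ and the competitor's record.

For $j\notin I$, the event $j\in T$ does not depend on $\tilde\zeta_j$, because the decision to buy precedes the observation. Put $p_j=\Pr\{j\in T\mid\mathcal H\}$. Given $\mathcal H$ and all the true $\zeta_j$, the modified demand therefore has mean

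$$m+\sum_{j\notin I}(1-p_j)\zeta_j,$$

and the plan has mean $x=E(\hat x\mid\mathcal H)$. The pair $(x,p)$ is feasible in (23). Jensen's inequality bounds the competitor's expected profit by $EG(x,p)$, as required.

Next, $G$ is concave in each $p_j$ and, by Jensen's inequality, greatest at $p_j=1$. It is thus nondecreasing in $p_j$ on $[0,1]$. In the solution at wave $l$, raise $p_j$ to $1$ for the vectors bought and to $1-\rho$ for the others. If $x_l$ is the plan in that solution, we obtain

$$E\varphi(x_l,y_l)\geqq V(B),\qquad y_l=m_{l-1}+\rho(z-m_l).$$

Take $y_0=m_k$ and $x_0$ as in (11). The forecasts again telescope:

$$\rho^ky_0+\sum_{l=1}^k\rho^{l-1}y_l=\mu+(\Lambda-1)z.$$

The weights add up to $\Lambda$. Averaging the plans with these weights gives a plan whose expected profit is at least $V(B)$ against $\bar y=\mu+(1-1/\Lambda)(z-\mu)$. This proves the first assertion. The second follows as in Theorem 2, since $z=[\Lambda\bar y+(2z-\mu)]/(\Lambda+1)$. ∎

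*Example.* We apply Theorem 1 to the manufacturer of reference 2, who has unit production cost 1, shortage cost 4, no salvage value, and capacity 100. We replace the uniform demand used there by a normal demand with the same mean 75 and variance $\sigma^2=100/12$. Then

$$\varphi(x,z)=-x-4\max(z-x,0).$$

The recourse problem is solved at the upper quartile of demand, and

$$EV=-75,\qquad RP\approx-75-1.271\sigma\approx-78.67.$$

The bound (1) thus allows an expenditure of up to 3.67.

Suppose that each dollar adds $1/\sigma^2$ to the precision. The design problem replaces $\sigma$ by $\sigma/\sqrt{1+B}$, and (7) gives

$$V(B)-RP\leqq3.67\,[1-(1+B)^{-1/2}].$$

The right-hand side is less than $B$ whenever $B\geqq1.2$. A survey costing a fixed amount of 1.2 or more therefore cannot pay for itself, however it is conducted. The bound on the net gain is greatest near $B=0.5$, where it is about 0.17.
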